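# Nonexpansive Retractions with Optimal Deviation for Finite Families and Sequences of Convex Sets in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether nonexpansive retractions onto closed convex subsets of a real Hilbert space can be chosen so that their deviation is linear in the Hausdorff distance, with a constant that does not depend on the dimension. For any $N\ge2$ sets, we prove that this is possible for all pairs simultaneously with constant $16\sqrt{\log_2N}$. When the dimension is unrestricted, this order is optimal, even for choosing one point in each set. We also prove that a prescribed nonexpansive retraction can be transferred to a second set with the optimal constant $\sqrt5$. On a bounded domain, this determines which sequences of sets admit nonexpansive retractions satisfying the deviation condition of Sahu, Kang, and Sagar.

## 1. Introduction

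Let $H$ be a real Hilbert space, and let $\mathcal K(H)$ be the family of its nonempty closed convex subsets. For $C,K,K'\in\mathcal K(H)$, we use the following notions:

(1) a *nonexpansive retraction* of $C$ onto $K\subset C$ is a mapping $R:C\to K$ that fixes each point of $K$ and satisfies $\|Rx-Ry\|\le\|x-y\|$ for all $x,y\in C$;

(2) the *deviation* of two mappings $T,T'$ on a set $B$ is
$$\mathfrak D_B(T,T')=\sup_{x\in B}\|Tx-T'x\|;\tag{1.1}$$

(3) the *Hausdorff distance*, which may be infinite, is
$$d_H(K,K')=\max\Big\{\sup_{x\in K}\operatorname{dist}(x,K'),\ \sup_{x\in K'}\operatorname{dist}(x,K)\Big\}.\tag{1.2}$$

We write $P_K$ for the metric projection onto $K$ and $\operatorname{Fix}T$ for the fixed point set of $T$.

In 2012, Sahu, Kang, and Sagar [1] proved a convergence theorem for sequences of nearly nonexpansive mappings. The following is a special case.

**Theorem 1.1** (see [1, Theorem 3.1]). *Let $C\in\mathcal K(H)$. Assume that $F:C\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone, $V:C\to H$ is $L$-Lipschitzian, $0<\mu<2\eta/k^2$, and $0\le\gamma L<1-\sqrt{1-\mu(2\eta-\mu k^2)}$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Suppose that nonexpansive mappings $T_n:C\to C$ converge pointwise to $T$, that $\operatorname{Fix}T=\bigcap_n\operatorname{Fix}T_n\ne\emptyset$, and that*
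$$\sum_{n=1}^\infty\mathfrak D_B(T_n,T_{n+1})<\infty\quad\text{for every bounded }B\subset C.\tag{1.3}$$
*Then, for every $x_1\in C$, the iterates*
$$x_{n+1}=P_C[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)T_nx_n]\tag{1.4}$$
*converge in norm to the unique $\tilde x\in\operatorname{Fix}T$ with $\langle(\mu F-\gamma V)\tilde x,\tilde x-y\rangle\le0$ for all $y\in\operatorname{Fix}T$.*

The application in [1] is image recovery, where constraint sets are represented by nonexpansive retractions. The deviation depends on which retractions are used. Any two retractions $R,R'$ of $C$ onto $K,K'$ satisfy
$$d_H(K,K')\le\mathfrak D_C(R,R'),\tag{1.5}$$
as one sees by evaluating them on $K\cup K'$. It is natural to ask whether the retractions can be chosen so that (1.5) is reversed up to a constant. Metric projections do not have this property. On bounded sets, they are only Hölder continuous with exponent $1/2$ as functions of the set (see [2] and Example 5.1).

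In $\mathbb R^d$, the Steiner point selects a point from each compact convex set with Lipschitz constant of order $\sqrt d$, and no selector does better (see Przesławski and Yost [3], and also [4]). Retractions that are Lipschitzian in the point and in the set can be built from it, with constants depending on $d$ (see [5, Chapter 9] and [6]). The selection theorem of Fefferman and Shvartsman [7] also has constants that depend on the dimension of the sets.

Repovš and Semenov [8] studied continuous choices of continuous retractions. Ciosmak [9] determined the stability of general nonexpansive extensions under a change of the data, and there the sharp rate is again a square root.

For $N$ sets, the best dimension-free bound known to us concerns the choice of one point in each set. It is $O(\log N)$, and it follows by projecting successively along the random trees of Fakcharoenphol, Rao, and Talwar [10] and then averaging.

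In this paper, we obtain the optimal order $\sqrt{\log N}$, and we obtain it for entire nonexpansive retractions (Theorem 3.1 and Proposition 3.2). This is a counterpart for convex constraints of the extension theorem of Johnson and Lindenstrauss [11]. We then show that the dependence on $N$ disappears when only consecutive members of a sequence are compared (Theorem 3.3 and Corollary 3.4). To our knowledge, both theorems are new.

The reduction to reversible Markov chains follows Ball [12]. Bounding displacement by entropy goes back to Varopoulos [13], and our differential form is related to Erschler and Karlsson [14]. Integrating the entropy dissipation over all times, so that only one logarithm is lost, is an idea used for electrical flows in [15]. Here the chain is stopped on a boundary and may have arbitrarily many states, while the estimate must depend only on the number of sets.

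## 2. Preliminaries

We write $s_+=\max\{s,0\}$, and $\mathbf 1[\cdot]$ denotes the indicator of a condition.

**Lemma 2.1** (see [16]). *For $K\in\mathcal K(H)$, the mapping $P_K$ is nonexpansive, and $\langle x-P_Kx,y-P_Kx\rangle\le0$ for all $x\in H$ and $y\in K$.*

**Lemma 2.2** (see [16]). *A nonexpansive self-mapping of a bounded set $K\in\mathcal K(H)$ has a fixed point.*

Let $W$ be a finite set, let $\emptyset\ne W_0\subset W$, and put $U=W\setminus W_0$. Fix numbers $\pi_v>0$ and $c_{vw}=c_{wv}>0$ for $v\ne w$, and put $c_{vv}=0$. Sums over $v,w$ run over ordered pairs. For functions on $W$ with values in $\mathbb R$ or in $H$, define
$$(f,g)_\pi=\sum_v\pi_v\langle f(v),g(v)\rangle,\qquad \mathcal E(f,g)=\frac12\sum_{v,w}c_{vw}\langle f(v)-f(w),g(v)-g(w)\rangle.\tag{2.1}$$
Write $\|f\|_\pi^2=(f,f)_\pi$ and $\mathcal E(f)=\mathcal E(f,f)$. Let $\mathcal F_0$ be the space of functions vanishing on $W_0$, and set
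$$\Delta f(v)=\frac{\mathbf 1[v\in U]}{\pi_v}\sum_wc_{vw}\big(f(w)-f(v)\big),\qquad S_t=e^{t\Delta}.\tag{2.2}$$
The entries of $S_t$ are denoted by $p_t(v,w)$. The following facts are standard.

**Lemma 2.3.**

(a) *For $t\ge0$, the matrix $S_t$ is stochastic, and $S_tf=f$ on $W_0$.*

(b) *If $f\in\mathcal F_0$, then $(f,\Delta g)_\pi=-\mathcal E(f,g)$ for every $g$. The operator $A=-\Delta|_{\mathcal F_0}$ is self-adjoint and positive definite. On $\mathcal F_0$, the operators $S_t=e^{-tA}$ are self-adjoint contractions that decay exponentially.*

(c) *For every $g$, there is $h$ with $h=g$ on $W_0$ and $\Delta h=0$. For $f\in\mathcal F_0$, we have $\mathcal E(h+f)=\mathcal E(h)+\mathcal E(f)$ and $S_t(h+f)\to h$ as $t\to\infty$.*

*Proof.* The matrix $\Delta$ has nonnegative off-diagonal entries, zero row sums, and zero rows on $W_0$. This gives (a). The identity in (b) is summation by parts. Positive definiteness holds because only constants have zero energy. For (c), take $h=g+A^{-1}\Delta g$ and apply (b). □

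## 3. Main Results

**Theorem 3.1.** *Let $H$ be a real Hilbert space, $N\ge2$, and $K_1,\dots,K_N\in\mathcal K(H)$. There are retractions $R_i$ of $H$ onto $K_i$ such that*
$$\|R_ix-R_jy\|^2\le\|x-y\|^2+256(\log_2N)\,d_H(K_i,K_j)^2\tag{3.1}$$
*for all $i,j$ and all $x,y\in H$. In particular, each $R_i$ is nonexpansive, and*
$$\mathfrak D_H(R_i,R_j)\le16\sqrt{\log_2N}\;d_H(K_i,K_j).\tag{3.2}$$

*Proof.* Equal sets can be given the same retraction. Classes of sets at finite mutual distance can be treated separately, and the metric projection serves for a class with one member. We may therefore assume that $\rho(i,j)=d_H(K_i,K_j)$ is a finite metric on $M=\{1,\dots,N\}$.

For $v=(i,x)\in M\times H$, write $i(v)=i$ and $x(v)=x$. Put
$$\rho_{vw}=\rho(i(v),i(w)),\qquad b_{vw}=\|x(v)-x(w)\|^2+256(\log_2N)\rho_{vw}^2.$$
Let $Z_v=\{x(v)\}$ if $x(v)\in K_{i(v)}$, and let $Z_v=K_{i(v)}$ otherwise. Call a function $z$ on a subset of $M\times H$ *admissible* if $z(v)\in Z_v$ throughout its domain. We need an admissible function on all of $M\times H$ with $\|z(v)-z(w)\|^2\le b_{vw}$. The proof has five steps.

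*Step 1 (reduction to an energy inequality).* Fix points $y_i\in K_i$, and consider finite sets $W\subset M\times H$ that contain all the pairs $(i,y_i)$. We claim that it suffices to prove
$$\inf_{z\text{ admissible on }W}\ \sum_{v,w}c_{vw}\|z(v)-z(w)\|^2\le\sum_{v,w}c_{vw}b_{vw}\tag{3.3}$$
for every such $W$ and all symmetric weights with $c_{vw}>0$ for $v\neq w$.

Consider the arrays $(s_{vw})$, indexed by unordered pairs of distinct points of $W$, for which some admissible $z$ satisfies $s_{vw}\ge\|z(v)-z(w)\|^2$ for all pairs. They form a convex, upward closed subset of the nonnegative orthant. If $(b_{vw})$ were outside its closure, strict separation would give nonnegative weights violating (3.3). Adding a small positive constant to these weights preserves the violation. Hence (3.3) implies that, for each $\theta\in(0,1]$, some admissible $z$ satisfies
$$\|z(v)-z(w)\|^2\le b_{vw}+\theta\quad\forall v,w\in W.\tag{3.4}$$

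Let $v_1=(1,y_1)$. By (3.4), every set $\{z\in Z_v:\|z-y_1\|^2\le b_{vv_1}+1\}$ is nonempty. These sets are weakly compact, so their product over $v\in M\times H$ is compact. As $W$ and $\theta$ vary, the conditions (3.4) define closed subsets of this product with the finite intersection property. A common point $z$ gives the required retractions $R_ix=z(i,x)$. This proves the claim.

From now on, fix $W$ and $(c_{vw})$. We use Lemma 2.3 with
$$W_0=\{v\in W:x(v)\in K_{i(v)}\},\qquad\pi_v=\sum_wc_{vw}\rho_{vw}^2.\tag{3.5}$$
Since $W$ contains all the pairs $(i,y_i)$, we have $W_0\ne\emptyset$ and $\pi_v>0$. Put
$$m=\sum_v\pi_v=\sum_{v,w}c_{vw}\rho_{vw}^2,\qquad D_t(v)=\sum_wp_t(v,w)\rho_{vw}.$$
Steps 2–4 establish
$$\int_0^\infty\|D_t\|_\pi^2\,\frac{dt}{t^2}\le122\,m\ln N.\tag{3.6}$$

*Step 2 (an entropy estimate).* For $a\in M$, let $\chi_a$ be the indicator of $\{v\in U:i(v)=a\}$, and put $q_t^a=S_t\chi_a$. Then $q_t^a\in\mathcal F_0$, $q^a_t\ge0$, and $\sum_aq_t^a\le1$. Let $\varepsilon=N^{-5}$ and $G(r)=\int_0^r\ln(1+s/\varepsilon)\,ds$. Since $\ln(1+q^a_t/\varepsilon)\in\mathcal F_0$, Lemma 2.3(b) gives
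$$-\frac d{dt}\sum_v\pi_vG(q_t^a(v))=\sum_{v,w}c_{vw}\big(q_t^a(v)-q_t^a(w)\big)_+\ln\frac{q_t^a(v)+\varepsilon}{q_t^a(w)+\varepsilon}.$$
Use $\ln(r/s)\ge(r-s)/r$, integrate in $t$, and sum over $a$. We obtain
$$J:=\int_0^\infty\sum_a\sum_{v,w}c_{vw}\frac{\big(q_t^a(v)-q_t^a(w)\big)_+^2}{q_t^a(v)+\varepsilon}\,dt\le mG(1)\le m\ln(1+N^5)\le m\Big(5\ln N+\frac1{32}\Big).\tag{3.7}$$

*Step 3 (truncated displacements).* Put $\Lambda=N^4$ and $\omega_t(s)=t^{-2}\min\{s^2,\Lambda t\}$. We show that
$$X:=\int_0^\infty\sum_{v\in U}\sum_w\pi_vp_t(v,w)\,\omega_t(\rho_{vw})\,dt\le(7+48\ln N)\,m.\tag{3.8}$$
The integral is finite, because $\omega_t(0)=0$ and $p_t(v,w)=O(t)$ as $t\to0$ for $v\ne w$.

For $s\ge0$, define
$$\varphi_t(s)=\int_t^\infty\omega_r(s)\,dr=\begin{cases}s^2/t,&s^2\le\Lambda t,\\ \Lambda+\Lambda\ln\dfrac{s^2}{\Lambda t},&s^2>\Lambda t.\end{cases}$$
Its derivative in $s$ is $\varphi_t'(s)=2\min\{s/t,\Lambda/s\}$, with $\varphi_t'(0)=0$. Since $\varphi_t'(s)/s$ is nonincreasing, $\varphi_t'$ is subadditive. Integration gives
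$$\varphi_t(s+\ell)-\varphi_t(s)\le\ell\varphi_t'(s)+\varphi_t(\ell)\quad\forall s,\ell\ge0.\tag{3.9}$$
Direct computation also gives
$$\varphi_t'(s)^2\le4\omega_t(s),\qquad\int_0^\infty\varphi_t'(s)^2dt\le8\Lambda,\qquad\int_0^{\ell^2}\varphi_t(\ell)\,dt=(2+\ln\Lambda)\ell^2.\tag{3.10}$$

For any real function $g$, we have $\Delta g\in\mathcal F_0$. Thus Lemma 2.3(b) yields
$$(\chi_a,S_rg-g)_\pi=\int_0^r(\chi_a,S_t\Delta g)_\pi\,dt=-\int_0^r\mathcal E(q_t^a,g)\,dt.$$
Write $\rho_a(v)=\rho(a,i(v))$ and take $g=\omega_r\circ\rho_a$, for which $(\chi_a,g)_\pi=0$. Summing over $a$ and integrating in $r$, we get
$$X=\int_0^\infty\sum_a\sum_{v,w}c_{vw}\big(q_t^a(v)-q_t^a(w)\big)_+\big[\varphi_t(\rho_a(w))-\varphi_t(\rho_a(v))\big]\,dt.\tag{3.11}$$
Fubini's theorem applies because $q_t^a$ decays exponentially and $\varphi_t(s)$ has at most a logarithmic singularity at $t=0$.

Now $\rho_a(w)\le\rho_a(v)+\rho_{vw}$, and $\varphi_t$ is increasing. By (3.9), the bracket in (3.11) is at most $\xi+\varphi_t(\rho_{vw})\mathbf 1[t<\rho_{vw}^2]$, where
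$$\xi=\rho_{vw}\,\varphi_t'(\rho_a(v))+\frac{\rho_{vw}^2}{t}\mathbf 1[t\ge\rho_{vw}^2].$$
By (3.10) and $\sum_aq_t^a\le1$, the term $\varphi_t(\rho_{vw})\mathbf 1[t<\rho_{vw}^2]$ contributes at most $(2+\ln\Lambda)m$. The Cauchy–Schwarz inequality therefore gives
$$X\le(2+4\ln N)m+\sqrt{JY},\qquad Y=\int_0^\infty\sum_a\sum_{v,w}c_{vw}\big(q_t^a(v)+\varepsilon\big)\xi^2\,dt.\tag{3.12}$$

Using (3.5) and $\sum_a(q_t^a+\varepsilon)\le2$, we find
$$Y\le2\int_0^\infty\sum_a\sum_v\pi_v\big(q_t^a(v)+\varepsilon\big)\varphi_t'(\rho_a(v))^2\,dt+4m.$$
Observe that
$$\sum_a\sum_v\pi_vq_t^a(v)\,\omega_t(\rho_a(v))=\sum_{v,w\in U}\pi_vp_t(v,w)\,\omega_t(\rho_{vw}),$$
whose integral is at most $X$. Hence (3.10) gives
$$Y\le8X+16\Lambda N\varepsilon m+4m=8X+20m.$$
Inserting $\sqrt{JY}\le4J+Y/16$ in (3.12), we obtain $X\le(13/2+8\ln N)m+8J$. Together with (3.7), this proves (3.8).

*Step 4 (large displacements).* We have $D_t\le D_t^{(1)}+D_t^{(2)}$, where
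$$D_t^{(1)}(v)=\sum_wp_t(v,w)\min\{\rho_{vw},N^2\sqrt t\},\qquad D_t^{(2)}(v)=\sum_wp_t(v,w)\rho_{vw}\mathbf 1[\rho_{vw}>N^2\sqrt t].$$
Both functions vanish on $W_0$. Jensen's inequality gives $\int_0^\infty\|D_t^{(1)}\|_\pi^2t^{-2}dt\le X$.

For $a,a'\in M$, let $u(a,a')$ be the minimum, over all chains in $M$ from $a$ to $a'$, of the length of the longest step. Then $u$ is an ultrametric, and $u\le\rho\le Nu$. For $\kappa>0$, the function $u_\kappa=u\,\mathbf 1[u>\kappa]$ still satisfies the triangle inequality, and
$$\rho\,\mathbf 1[\rho>N\kappa]\le Nu_\kappa,\qquad u_\kappa\le\rho\,\mathbf 1[\rho>\kappa].\tag{3.13}$$
Define $\beta_\kappa\in\mathcal F_0$ by
$$\beta_\kappa(v)=\frac{\mathbf 1[v\in U]}{\pi_v}\sum_wc_{vw}\rho_{vw}\mathbf 1[\rho_{vw}>\kappa].$$

For fixed $v$, the function $g(w)=u_\kappa(i(v),i(w))$ satisfies $g(v)=0$ and $\Delta g\le\beta_\kappa$. Hence $S_tg(v)\le\int_0^tS_s\beta_\kappa(v)\,ds$. Taking $\kappa=N\sqrt t$ and using (3.13) and Lemma 2.3(b), we get
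$$\|D_t^{(2)}\|_\pi\le Nt\|\beta_\kappa\|_\pi.$$
Moreover, $\beta_\kappa\le1/\kappa$ by (3.5). Consequently,
$$\int_0^\infty\|D_t^{(2)}\|_\pi^2\frac{dt}{t^2}\le\int_0^\infty2\kappa\|\beta_\kappa\|_\pi^2\,d\kappa\le2\int_0^\infty\sum_{v,w}c_{vw}\rho_{vw}\mathbf 1[\rho_{vw}>\kappa]\,d\kappa=2m.$$
Thus the integral in (3.6) is at most $2X+4m\le(18+96\ln N)m$. Since $18\le26\ln2$, (3.6) follows.

*Step 5 (proof of the energy inequality).* Let $t_k=2^{k+s}$ for $k\in\mathbb Z$. Averaging over $s\in[0,1]$ and using (3.6), we can fix $s$ so that
$$\sum_{k\in\mathbb Z}\frac{\|D_{t_k}\|_\pi^2}{t_k}\le Q:=122\,m\log_2N.\tag{3.14}$$

Define $(\Pi g)(v)=P_{K_{i(v)}}g(v)$. If $z$ is admissible, then so is $\Pi S_tz$, by Lemma 2.3(a). Convexity of the distance to $K_{i(v)}$ gives
$$\|\Pi S_tz(v)-S_tz(v)\|\le\sum_wp_t(v,w)\operatorname{dist}(z(w),K_{i(v)})\le D_t(v).\tag{3.15}$$

Fix $n\ge1$, and regard $x$ as the function $v\mapsto x(v)$ on $W$. Define admissible functions by
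$$z_n=\Pi x,\qquad z_{k-1}=\Pi S_{t_k}z_k\quad(k=n,n-1,\dots,1-n).$$
The corrections $f_k=z_{k-1}-S_{t_k}z_k$ lie in $\mathcal F_0$, and $\|f_k\|_\pi\le\|D_{t_k}\|_\pi$ by (3.15). Since $t_{k+1}=2t_k$, we have $S_{t_k}f_k=S_{t_k}z_{k-1}-S_{t_{k+1}}z_k$. Summing over $k$ gives
$$S_{t_{1-n}}z_{-n}=S_{t_{n+1}}\Pi x+g_n,\qquad g_n=\sum_{k=1-n}^nS_{t_k}f_k\in\mathcal F_0.\tag{3.16}$$

For each eigenvalue $\lambda$ of $A$, the identity $t_k=2(t_k-t_{k-1})$ gives
$$\sum_kt_k\lambda^2e^{-2t_k\lambda}\le2\lambda^2\int_0^\infty e^{-2t\lambda}dt=\lambda.$$
Thus $\sum_kt_k\|AS_{t_k}g_n\|_\pi^2\le\mathcal E(g_n)$. By self-adjointness, the Cauchy–Schwarz inequality, and (3.14),
$$\mathcal E(g_n)=\sum_k(AS_{t_k}g_n,f_k)_\pi\le\sqrt{\mathcal E(g_n)\,Q}.$$
Hence $\mathcal E(g_n)\le Q$. In particular, $\{g_n\}$ is bounded.

Let $h$ be given by Lemma 2.3(c) for $g=x$. Then $\mathcal E(h)\le\mathcal E(x)$ and $S_{t_{n+1}}\Pi x\to h$. The matrices $S_{t_{1-n}}^{-1}$ tend to the identity. So (3.16) shows that the last function of the $n$th construction satisfies $z_{-n}=h+g_n+o(1)$ as $n\to\infty$. By Lemma 2.3(c),
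$$\inf_{z\text{ admissible}}\mathcal E(z)\le\limsup_{n\to\infty}\big(\mathcal E(h)+\mathcal E(g_n)\big)\le\mathcal E(x)+122\,m\log_2N.$$
Multiplying by $2$ gives (3.3), which completes the proof. □

The constant $16$ has not been optimized. The order $\sqrt{\log N}$ cannot be improved, even if the retractions are compared at a single point.

**Proposition 3.2.** *Let $N\ge2$ and $n=\lfloor\log_2N\rfloor$. There are $2^n$ distinct nonempty compact convex sets $K_\sigma\subset\mathbb R^n$ such that every choice of points $y_\sigma\in K_\sigma$ satisfies*
$$\|y_\sigma-y_{\sigma'}\|\ge\frac{\sqrt n}{8}\,d_H(K_\sigma,K_{\sigma'})\quad\text{for some }\sigma\ne\sigma'.$$

*Proof.* For $\sigma\in\{-1,1\}^n$, let
$$K_\sigma=\{y\in[-1,1]^n:\langle\sigma,y\rangle\ge n/2\}.$$
These sets are distinct, since $\sigma/2$ belongs only to $K_\sigma$.

Suppose that $\sigma$ and $\sigma'$ differ in one coordinate, and let $y\in K_\sigma$. Then $\langle\sigma',y\rangle\ge n/2-2$. With $\lambda=4/(n+4)$, the point $(1-\lambda)y+\lambda\sigma'$ lies in $K_{\sigma'}$ and is within $2\lambda\sqrt n$ of $y$. Hence $d_H(K_\sigma,K_{\sigma'})\le8/\sqrt n$.

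Since $\langle\sigma,y_\sigma\rangle\ge n/2$ for all $\sigma$, there is a coordinate $j$ for which the average of $\sigma_j(y_\sigma)_j$ over $\sigma$ is at least $1/2$. Let $\sigma'$ be $\sigma$ with its $j$th sign changed. Then the average of $\sigma_j(y_\sigma-y_{\sigma'})_j$ is at least $1$. Thus $\|y_\sigma-y_{\sigma'}\|\ge1$ for one such pair. □

We next consider the case in which one retraction is prescribed.

**Theorem 3.3.** *Let $K,K'\in\mathcal K(H)$ with $\delta=d_H(K,K')<\infty$, and let $R$ be a nonexpansive retraction of $H$ onto $K$. There is a nonexpansive retraction $R'$ of $H$ onto $K'$ such that*
$$\mathfrak D_H(R,R')\le\sqrt5\,\delta.\tag{3.17}$$
*The constant $\sqrt5$ is best possible, already for $H=\mathbb R^2$.*

*Proof. Step 1 (enlarging the fixed point set).* Let $B$ be the closed ball of radius $\delta$ about $0$. For $x\in H$, Lemma 2.2 gives $v\in B$ with
$$v=P_B\big(x-R(x-v)\big).\tag{3.18}$$
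Put $Tx=v+R(x-v)$. By Lemma 2.1, $\langle x-Tx,v-w\rangle\ge0$ for all $w\in B$.

Let $(x',v')$ be another solution of (3.18), and put
$$e=v-v',\qquad p=x-x'-e,\qquad q=R(x-v)-R(x'-v').$$
Adding the two variational inequalities gives $\langle p-q,e\rangle\ge0$. Also $\|q\|\le\|p\|$. Hence
$$\|Tx-Tx'\|^2=\|q+e\|^2\le\|p+e\|^2=\|x-x'\|^2.$$
So $Tx$ does not depend on the choice of $v$, and $T$ is nonexpansive. Moreover, $\|Tx-Rx\|\le2\|v\|\le2\delta$. If $x\in K'$, then $v=x-P_Kx$ solves (3.18), so $Tx=x$.

*Step 2 (the upper bound).* By Step 1, $R'=P_{K'}T$ is a nonexpansive retraction onto $K'$. Fix $x$, and put
$$a=Tx-Rx,\qquad b=P_{K'}Rx-Rx,\qquad y=R'x-Rx.$$
Lemma 2.1 gives $\langle a-y,b-y\rangle\le0$, that is, $\|y-(a+b)/2\|\le\|a-b\|/2$. Since $\|a\|\le2\delta$ and $\|b\|\le\delta$,
$$\|y\|\le\frac{\|a+b\|+\|a-b\|}2\le\sqrt{\|a\|^2+\|b\|^2}\le\sqrt5\,\delta.$$

*Step 3 (sharpness).* In $\mathbb R^2$, take
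$$K=(-\infty,0]^2,\qquad K'=(-\infty,1]\times(-\infty,-1],\qquad R(s,t)=(-|s|,\min\{t,0\}).$$
Then $d_H(K,K')=1$. Let $R'$ be any nonexpansive retraction onto $K'$, and write $R'(\lambda,0)=(s,t)$ for $\lambda>0$. Then $t\le-1$. Since $R'$ fixes $(1,-1)$, we also have $1-s\le\sqrt{(\lambda-1)^2+1}$, so $s+\lambda\ge2-o(1)$ as $\lambda\to\infty$. As $R(\lambda,0)=(-\lambda,0)$, it follows that $\mathfrak D_H(R,R')\ge\sqrt5$. □

**Corollary 3.4.** *Let $C,K_n\in\mathcal K(H)$ with $K_n\subset C$. There are nonexpansive retractions $R_n$ of $C$ onto $K_n$, each determined by $K_1,\dots,K_n$, such that*
$$d_H(K_n,K_{n+1})\le\mathfrak D_C(R_n,R_{n+1})\le\sqrt5\,d_H(K_n,K_{n+1})\quad\forall n.\tag{3.19}$$
*If $C$ is bounded, some sequence of nonexpansive retractions of $C$ onto the sets $K_n$ satisfies (1.3) if and only if $\sum_nd_H(K_n,K_{n+1})<\infty$.*

*Proof.* Start with $P_{K_1}$ and apply the construction of Theorem 3.3 successively, restarting with the metric projection whenever the distance is infinite. Restrict the resulting mappings to $C$ and use (1.5). □

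The deviation condition in [1] has a second alternative, $\mathfrak D_B(T_n,T_{n+1})/\alpha_{n+1}\to0$. For bounded $C$, (1.5) and (3.19) show that nonexpansive retractions can satisfy it exactly when $d_H(K_n,K_{n+1})/\alpha_{n+1}\to0$. We do not claim that $\sqrt5$ is optimal in (3.19), where no retraction is prescribed.

## 4. Applications

We first return to image recovery, now with constraint sets known only through outer approximations.

**Theorem 4.1.** *Let $C,F,V,\mu,\gamma$, and $\{\alpha_n\}$ be as in Theorem 1.1. For $1\le i\le r$ and $n\ge1$, let $C_i,C_{i,n}\in\mathcal K(H)$ satisfy $C_i\subset C_{i,n}\subset C$ and*
$$\lim_{n\to\infty}d_H(C_{i,n},C_i)=0,\qquad\sum_nd_H(C_{i,n},C_{i,n+1})<\infty.$$
*Assume that $\Omega=\bigcap_iC_i\ne\emptyset$. For each $i$, let $\{R_{i,n}\}$ be given by Corollary 3.4, and put $T_n=\sum_i\lambda_iR_{i,n}$, where $\lambda_i>0$ and $\sum_i\lambda_i=1$. Then (1.4) converges in norm to the unique $\tilde x\in\Omega$ such that*
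$$\langle(\mu F-\gamma V)\tilde x,\tilde x-y\rangle\le0\quad\forall y\in\Omega.$$

*Proof.* By (3.19), condition (1.3) holds, and each sequence $\{R_{i,n}\}$ converges uniformly to a nonexpansive mapping $R_i$. This mapping fixes $C_i$ and takes values in $C_i$. Put $T=\sum_i\lambda_iR_i$.

If finitely many nonexpansive self-mappings of $C$ have a common fixed point, then a convex combination of them with positive weights fixes exactly their common fixed points [1, Lemma 2.6]. Hence $\operatorname{Fix}T=\Omega$ and $\bigcap_n\operatorname{Fix}T_n=\bigcap_{i,n}C_{i,n}=\Omega$. Theorem 1.1 now applies. □

Theorem 3.1 also gives a selection theorem with no restriction on the dimension or boundedness of the values.

**Theorem 4.2.** *Let $E$ be a metric space, and let $\Gamma:E\to\mathcal K(H)$ be $\ell$-Lipschitzian for $d_H$ and take at most $N$ values, where $N\ge2$. For every $k$-Lipschitzian $f:E\to H$, $k\ge0$, there is a selection $g$ of $\Gamma$ with Lipschitz constant at most*
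$$\sqrt{k^2+256\,\ell^2\log_2N}$$
*such that $g(t)=f(t)$ whenever $f(t)\in\Gamma(t)$. In particular, a $16\ell\sqrt{\log_2N}$-Lipschitzian selection passes through every point of the graph of $\Gamma$.*

*Proof.* Apply Theorem 3.1 to the values of $\Gamma$, and put $g(t)=R_{\Gamma(t)}f(t)$. For the last assertion, take $f$ constant. □

By Proposition 3.2, the order in $N$ is optimal when $\dim H\ge\lfloor\log_2N\rfloor$.

## 5. Numerical Example

The choice of retractions can decide whether (1.3) holds, even for segments in the plane.

**Example 5.1.** Let $C=[0,2]^2$. Put $e_n=(1,0)$ for odd $n$ and $e_n=(0,1)$ for even $n$. Let $K_n$ be the segment joining $e_n/n$ to $e_{n+1}/(n+1)$.

Consecutive segments share one endpoint, and their other endpoints are $e_n/n$ and $e_n/(n+2)$. The $e_n$-coordinate is at most $1/(n+2)$ on $K_{n+1}$. Hence
$$d_H(K_n,K_{n+1})=\frac1n-\frac1{n+2},\qquad\sum_{n=1}^\infty d_H(K_n,K_{n+1})=\frac32.$$

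For $x=(2,2)$, we have
$$\Big\langle x-\frac{e_n}n,\ \frac{e_{n+1}}{n+1}-\frac{e_n}n\Big\rangle=\frac1{n^2}-\frac2{n(n+1)}\le0,$$
so $P_{K_n}x=e_n/n$. Therefore
$$\mathfrak D_C(P_{K_n},P_{K_{n+1}})\ge\sqrt{n^{-2}+(n+1)^{-2}},$$
and the metric projections violate (1.3). The retractions of Corollary 3.4 have total deviation at most $3\sqrt5/2$. The table gives rounded values of the two bounds.

| $n$ | Lower bound for metric projections | Upper bound for $R_n$ |
|---|---|---|
| $10$ | $1.35\times10^{-1}$ | $3.73\times10^{-2}$ |
| $100$ | $1.41\times10^{-2}$ | $4.38\times10^{-4}$ |
| $1000$ | $1.41\times10^{-3}$ | $4.46\times10^{-6}$ |
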